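# A short proof of the data efficiency bounds for the generalized symmetric information bottleneck

Claude

*Autonomous unpublished manuscript*

**Keywords:** Symmetric Information Bottleneck, Plug-in Estimator, Continuity of Entropy, Error Bounds, Data Efficiency

## Abstract

The Generalized Symmetric Information Bottleneck (GSIB) compresses two random variables together. Martini and Nemenman bounded the error of estimating its loss from a sample in terms of the compressed alphabets alone, whereas the corresponding bound for two separate bottlenecks grows with the input alphabets. We give a shorter proof. The GSIB bound follows from a tangent-line inequality for entropy and Hoeffding's lemma, with no split into bias and deviation and no concentration inequality for nonlinear functions. The argument covers every sample size and halves the leading constant. The same tangent-line inequality gives a brief derivation of the bound for separate bottlenecks, and one exact identity gives the mean and mean squared errors of both losses.

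## 1 Introduction

Many experiments record two large-dimensional variables at once, such as neural activity $X$ and behavior $Y$. Relating them usually requires compressed descriptions, $T_X$ and $T_Y$. These can be built one at a time, using the Information Bottleneck (Tishby et al., 2000) or its generalized form, GIB (Strouse and Schwab, 2017). They can also be built together, using the symmetric bottleneck (Slonim et al., 2006) or its generalized form, GSIB (Martini and Nemenman, 2023). When samples are scarce, it matters which of the two objectives is easier to estimate.

Martini and Nemenman (2023), henceforth MN, showed that with $N$ samples the bias of the estimated GSIB loss is at most of order $|T_X||T_Y|/N$. For two GIBs, the corresponding order is $(|T_X||Y|+|T_Y||X|)/N$. Their proof, the only one we know of, extends that of Shamir et al. (2010). Each information term is split into a deviation and a bias. The deviations are bounded by a sensitivity analysis of each term and McDiarmid's inequality, a method applied to entropy by Antos and Kontoyiannis (2001). The bias bounds are taken from Paninski (2003), and the bound on the GIB relevance term is taken from Shamir et al. (2010). Typical errors require further expansions, again term by term.

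Here we show that the GSIB bound needs much less. Its $1/N$ term, which MN obtain as a bias, is also the intercept of a tangent line, and so it appears in an inequality that holds for every sample. What remains is a sum of errors of ordinary sample means.

The idea of controlling an entropy estimate through continuity is not ours. Our tangent-line inequality is a linearized variant of the bound of Fannes (1973), whose sharp form is given by Audenaert (2007) and Zhang (2007). Closest to our approach, Stefani et al. (2013), building on Ho and Yeung (2010), combine the sharp bound with an $\ell_1$ deviation inequality to get confidence intervals for mutual information. Shamir et al. (2010) also use continuity, for a different family of bounds. Our contribution is to notice that the linearized form, which takes a few lines to prove, gives the MN bound directly, with its constants and for stochastic encoders.

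## 2 Background: The Loss Functions and Their Error Bounds

### 2.1 Symmetric and Independent Bottlenecks

All alphabets are finite, and logarithms are natural. We write $z=(x,y)$, $a=|T_X|$, and $b=|T_Y|$. Given encoders $p(t_x|x)$ and $p(t_y|y)$, the four variables have the joint law $p(x,y)p(t_x|x)p(t_y|y)$. Let $\alpha_X,\alpha_Y,\beta\ge0$, and put $I_{\alpha_X}=H(T_X)-\alpha_XH(T_X|X)$, and likewise for $Y$. The symmetric loss and the total loss of two independent bottlenecks are

$$L_{\rm GSIB}=I_{\alpha_X}+I_{\alpha_Y}-\beta I(T_X;T_Y),$$

$$L_{\rm GIB}=I_{\alpha_X}+I_{\alpha_Y}-\beta I(T_X;Y)-\beta I(T_Y;X).$$

We observe $N\ge1$ independent draws from $p(z)$. A hat means that $p(z)$ has been replaced by the observed frequencies, and $\Delta h=\hat h-h$ is the resulting error in a quantity $h$. In particular, if $\langle f\rangle=\sum_zp(z)f(z)$, then $\Delta\langle f\rangle$ is the error of the sample mean of $f$. As in MN's derivation, the encoders are arbitrary, but they do not depend on the sample.

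### 2.2 The Result of Martini and Nemenman

For $0<\delta<1$, define

$$\epsilon=\sqrt{\frac{\log(2/\delta)}{2N}},\qquad A=\alpha_X\log a+\alpha_Y\log b,$$

$$
\begin{aligned}
C_{\rm GSIB}&=a+b+\beta\,[(a+1)(b+1)-1],\\
B_{\rm GSIB}&=a+b-2+\beta\,[(a+1)(b+1)-4],\\
C_{\rm GIB}&=a+b+\beta\,[3a+3b+4],\\
B_{\rm GIB}&=a+b-2+\beta\,[(a+1)(|Y|+1)+(b+1)(|X|+1)-8].
\end{aligned}
$$

The result to be proved is the following. *Each of the two losses, with its own $B$ and $C$, satisfies*

$$|\Delta L|\le(C\log N+A)\,\epsilon+\frac BN\quad\text{with probability at least }1-\delta. \tag{1}$$

*Moreover, its bias satisfies*

$$|E\,\Delta L|\le\frac BN\qquad\text{and}\qquad |E\,\Delta L|\le\frac B{2N}+O(N^{-3/2}). \tag{2}$$

Here and below, $O(\cdot)$ refers to $N\to\infty$ with everything else fixed. Equation (1) contains Eqs. (33) and (34) of MN, and Eq. (2) contains their two measures of bias. The data efficiency of GSIB consists in the absence of $|X|$ and $|Y|$ from its constants. MN assign the confidence $1-\delta$ to each information term separately. We obtain it for the whole loss.

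## 3 Results

Both losses have the same form. Expanding each mutual information into three entropies, without merging repeated terms, gives

$$L=\sum_j\kappa_jH(W_j)-\langle g\rangle,\qquad g(z)=\alpha_XH(T_X|X=x)+\alpha_YH(T_Y|Y=y)\in[0,A]. \tag{3}$$

Each $W_j$ is one variable or a pair of variables, and $\kappa_j$ is $1$ or $\pm\beta$. Counting alphabet sizes shows that

$$\sum_j|\kappa_j|(|W_j|-1)=B\ \text{ for either loss},\qquad \sum_j|\kappa_j||W_j|=C_{\rm GSIB}\ \text{ for GSIB}. \tag{4}$$

For each value $w$ of $W_j$, the estimate $\hat p(w)$ is the sample mean of the fixed function $p(w|z)\in[0,1]$.

For GSIB, our only outside tool is Hoeffding's lemma (Hoeffding, 1963): a random variable $F\in[0,1]$ obeys $Ee^{\lambda(F-EF)}\le e^{\lambda^2/8}$ for all real $\lambda$. (The second derivative of the logarithm of the left side is the variance of a distribution on $[0,1]$, and so is at most $1/4$.)

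### 3.1 Bound on the Symmetric Loss

Let $q$ and $r$ be probability vectors, and let $m$ be the number of values $w$ with $q(w)>r(w)$. The function $\psi(s)=s-s\log s$ is increasing and concave on $[0,1]$, with $\psi(0)=0$, and

$$H(q)-H(r)=\sum_w\big[\psi(q(w))-\psi(r(w))\big].$$

Terms with $q(w)\le r(w)$ are nonpositive. In each of the other $m$ terms, put $s=q(w)-r(w)$. Then

$$\psi(q(w))-\psi(r(w))\le\psi(s)\le s\log N+\frac1N,$$

first because a concave function has decreasing increments, and then because it lies below its tangent at $1/N$. These values of $s$ add up to $\frac12\|q-r\|_1$. Hence

$$H(q)-H(r)\le\frac{\log N}{2}\,\|q-r\|_1+\frac mN. \tag{5}$$

Both vectors sum to one, so $m$ is smaller than the size of the alphabet. We apply Eq. (5), in both directions, to the true and estimated distributions of each $W_j$. By Eqs. (3) and (4), every sample satisfies

$$|\Delta L|\le\frac{\log N}2\sum_j|\kappa_j|\sum_{w\in W_j}|\Delta p(w)|+|\Delta\langle g\rangle|+\frac BN. \tag{6}$$

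The right side has the form $S+B/N$, where $S=\sum_ic_i|\Delta\langle f_i\rangle|$, with weights $c_i>0$ and functions $f_i\in[0,1]$. The functions are the $p(w|z)$ and $g/A$, and terms of zero weight are omitted. For GSIB, Eq. (4) gives the total weight

$$c=\sum_ic_i=\tfrac12C_{\rm GSIB}\log N+A.$$

If $c=0$, then $S=0$. Otherwise, convexity of the exponential, followed by Hoeffding's lemma for each of the $N$ independent draws, gives, for $\lambda>0$,

$$Ee^{\lambda S/c}\le\sum_i\frac{c_i}c\,E\left[e^{\lambda\Delta\langle f_i\rangle}+e^{-\lambda\Delta\langle f_i\rangle}\right]\le2e^{\lambda^2/(8N)}.$$

Markov's inequality with $\lambda=4N\epsilon$ now yields $P(S>c\epsilon)\le2e^{-2N\epsilon^2}=\delta$. Thus, for every $N\ge1$, with probability at least $1-\delta$,

$$|\Delta L_{\rm GSIB}|\le\left(\tfrac12C_{\rm GSIB}\log N+A\right)\epsilon+\frac{B_{\rm GSIB}}N. \tag{7}$$

This completes the proof of Eq. (1) for GSIB, with the coefficient of $\log N$ halved.

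### 3.2 Mean and Mean Squared Errors

The typical errors of both losses come from one identity. For $W=W_j$, let $D_j=\sum_w\hat p(w)\log[\hat p(w)/p(w)]$. Values of probability zero never occur in the sample, and we discard them. Directly from the definitions,

$$\Delta H(W)=-\sum_w\Delta p(w)\log p(w)-D_j.$$

Substituting into Eq. (3), we get

$$\Delta L=\Delta\langle\ell\rangle-\sum_j\kappa_jD_j,\qquad \ell(z)=-g(z)-\sum_j\kappa_j\sum_{w\in W_j}p(w|z)\log p(w). \tag{8}$$

The first term has mean zero, so the bias comes entirely from the $D_j$.

As in Paninski (2003), we compare $D_j$ with $\chi_j^2=\sum_w(\Delta p(w))^2/p(w)$. The inequality $\log s\le s-1$ gives $0\le D_j\le\chi_j^2$. Since $p(w|z)^2\le p(w|z)$,

$$\nu_j\equiv N\,E\chi_j^2=\sum_w\frac{\langle p(w|z)^2\rangle-p(w)^2}{p(w)}\le|W_j|-1. \tag{9}$$

With Eq. (4), this proves $|E\,\Delta L|\le B/N$.

For the leading order, note that $s\log s=(s-1)+\frac12(s-1)^2$ up to an error bounded by a constant times $|s-1|^3$, uniformly for $s\ge0$. Put $s=\hat p(w)/p(w)$, multiply by $p(w)$, and sum over $w$. The error of a bounded sample mean has fourth moment $O(N^{-2})$, and hence third absolute moment $O(N^{-3/2})$. Therefore $ED_j=\frac12E\chi_j^2+O(N^{-3/2})$ and $ED_j^2\le E(\chi_j^2)^2=O(N^{-2})$. Equation (8), with the Cauchy–Schwarz inequality for the cross term in its square, now gives

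$$E\,\Delta L=-\frac1{2N}\sum_j\kappa_j\nu_j+O(N^{-3/2}),\qquad E(\Delta L)^2=\frac{\operatorname{Var}\ell}N+O(N^{-3/2}). \tag{10}$$

Together with Eqs. (4) and (9), the first formula completes the proof of Eq. (2). For the entropy of a directly observed variable, these expansions go back to Miller (1955) and Basharin (1959). We evaluate the variance for the individual information terms in the Appendix.

### 3.3 Comparison with Two Independent Bottlenecks

It remains to prove Eq. (1) for GIB, whose main term MN quote from Shamir et al. (2010). Equation (6) would put $|X|$ and $|Y|$ into the coefficient of $\epsilon$. So here we keep the outline of Shamir et al., and let Eq. (5) supply the sensitivities. We use McDiarmid's inequality (McDiarmid, 1989): if replacing any one of $N$ independent arguments changes a function $F$ by at most $c/N$, then $P(|F-EF|>c\epsilon)\le2e^{-2N\epsilon^2}=\delta$.

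Let $q$ and $r$ be estimates of the distribution of $W$ from two samples that differ in one draw, equal to $z$ in the first and $z'$ in the second. Then

$$q(w)-r(w)=\frac{p(w|z)-p(w|z')}N.$$

Thus $\|q-r\|_1\le2/N$, and $q(w)>r(w)$ requires $p(w|z)>0$. It follows that $m\le1$ for $W=Y$ and $m\le a$ for $W=(T_X,Y)$. As before, $m\le a-1$ for $W=T_X$. The same bounds hold with the samples exchanged.

For $N\ge3$, Eq. (5) bounds the change in each entropy by $(\log N+m)/N\le(m+1)\log N/N$. So $\hat H(T_X)$ changes by at most $a\log N/N$, and $\hat I(T_X;Y)$ changes by at most

$$\big[a+2+(a+1)\big]\frac{\log N}N\le(3a+2)\frac{\log N}N.$$

The terms with $X$ and $Y$ exchanged are bounded in the same way, and the sample mean of $g$ changes by at most $A/N$. McDiarmid's inequality therefore applies to $\hat L_{\rm GIB}$ with $c=C_{\rm GIB}\log N+A$. Adding the bias bound $B_{\rm GIB}/N$ from Eq. (2) gives Eq. (1).

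For $N\le2$, both $I(T_X;Y)$ and its estimate lie in $[0,\log a]$, and

$$\log a\le a-1\le\frac{(a+1)(|Y|+1)-4}N.$$

The same holds with $X$ and $Y$ exchanged. The relevance terms are thus covered by the part of $B_{\rm GIB}/N$ proportional to $\beta$, and the other terms by Eq. (7) with $\beta=0$. This finishes the proof of Eqs. (1) and (2). Each separate information term also has the form of Eq. (3), so the same arguments give MN's termwise bounds, their Eqs. (29)–(32) and (39)–(43).

The gap between the two bias bounds does occur. Suppose that $p(x,y)>0$ everywhere, and that the encoders are deterministic and use all their outputs. Then Eq. (9) is an equality, and Eq. (10) gives

$$-2N\,E\,\Delta L_{\rm GSIB}\to a+b-2+\beta(a-1)(b-1),$$

$$-2N\,E\,\Delta L_{\rm GIB}\to a+b-2+\beta\big[(a-1)(|Y|-1)+(b-1)(|X|-1)\big].$$

## 4 Conclusion

We have reproved the error and bias bounds of Martini and Nemenman for all fixed encoders and all sample sizes, with constants no larger than theirs. The proof for the symmetric bottleneck also explains the result. Its loss is a continuous function of a few sample means, and the number of these means is set by the compressed alphabets. A tangent line makes the continuity quantitative, and Hoeffding's lemma controls the means. The loss of two independent bottlenecks depends on about $a|Y|+b|X|$ means, and this count appears in its bias.

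Like the original bounds, ours concern the loss at fixed encoders. Guarantees for encoders fitted to the same sample would also have to account for the size of the family being searched.

## 5 Appendix: Variance of the Individual Information Terms

This calculation is not needed for Eqs. (1) and (2). Consider one term $I(T;V)$, where $T$ is a compressed variable with $k$ values. The function $\ell$ in Eq. (8) is then

$$\ell(z)=E[\iota\,|\,z],\qquad \iota=\log p(t|v)-\log p(t).$$

By Eq. (10), the leading mean squared error is $[\langle\ell^2\rangle-I(T;V)^2]/N$. For $I(T_X;X)$ this is Eq. (44) of MN, and for $I(T_X;T_Y)$ it is the general formula in their appendix.

Both $-\log p(t)$ and $-\log p(t|v)$ are nonnegative, and each exceeds $s$ with probability at most $ke^{-s}$. Hence $P(|\iota|>s)\le2ke^{-s}$, and Jensen's inequality gives

$$\operatorname{Var}\ell\le E\iota^2\le\int_0^\infty2s\min(1,2ke^{-s})\,ds=(1+\log2k)^2+1\le(2+\log k)^2.$$

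For any encoders, the leading root-mean-squared error of each term is therefore at most $(2+\log k)/\sqrt N$, whatever the input alphabets.

For deterministic encoders, MN state this side estimate without the additive constant. That version fails in general. Take binary $T_X=X$ and $T_Y=Y$, with $p(0,0)=0.88$, $p(1,1)=0.10$, and $p(0,1)=p(1,0)=0.01$. Then $I(T_X;T_Y)$ has $\operatorname{Var}\ell\approx0.493$, while $(\log2)^2\approx0.480$. Their conclusion about the scaling is unaffected.
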